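\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}^2_\lambda}

\begin{document}
\title{How strongly may expectations feed back? The exact solvability range for classes of infinite horizon random FBSDEs and its dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the class of infinite horizon fully coupled forward-backward stochastic differential equations (FBSDEs), in a Brownian filtration, whose random coefficients have prescribed Lipschitz and monotonicity constants. We determine exactly the rates $\lambda$ at which every system of the class has a unique solution that is square integrable against $e^{\lambda t}$. These rates form an open, possibly empty, interval whose endpoints are characterized by two one-dimensional differential inequalities. Quadratic Lyapunov functions give the whole interval when both components have dimension at least two, but may miss all of it when one component is scalar. If the forward drift does not depend on $z$ and the diffusion does not depend on $(y,z)$, we compute the interval in closed form in every dimension. For rates in the interval we also find the best Lipschitz constant of $Y(0)$ as a function of $X(0)$.
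\end{abstract}

\section{Introduction}

The price of an asset reflects what the agents expect of the \emph{fundamentals} of the economy, and the fundamentals respond in turn to this price. If the feedback is weak, exactly one initial price keeps the economy on a non-explosive path. If it is strong, there may be many such prices or none. The aim of this paper is to locate the border between the two situations.

Kartala, Englezos and Yannacopoulos \cite{KEY} describe this loop by a system of FBSDEs for fundamentals $X\in\R^n$ and assets $Y\in\R^m$, in which non-explosive means square integrable against $e^{\lambda t}$. The random coefficients are constrained by two monotonicity constants $\mu_1,\mu_2$ and seven Lipschitz constants $k_1,\dots,k_5,c_1,c_2$. Their main result, Theorem 3.7 of \cite{KEY}, gives a range of $\lambda$ that is sufficient for existence and uniqueness. We ask for the set $\Lambda_{n,m}$ of \emph{all} rates at which \emph{every} system with these constants is uniquely solvable.

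Theorem \ref{thm:main} answers this question for all constants and all dimensions. The set $\Lambda_{n,m}$ is an open interval, possibly empty, and each endpoint is determined by a first order differential inequality in one variable, the ratio $|y|/|x|$. At any other rate, existence or uniqueness fails already for a linear system of the class. Particular systems may of course remain solvable there.

The answer depends on the dimension. If $n,m\ge2$, it reduces to the negativity of a $3\times3$ matrix, which corresponds to a quadratic Lyapunov function. If $n=1$ or $m=1$, as in the economic examples of \cite{KEY}, quadratic functions are in general no longer optimal. Suppose for instance that $k_2=k_4=k_5=0$, and let $\alpha_1=-\lambda-2\mu_1-k_3$ and $\alpha_2=\lambda-2\mu_2-c_2^2$. The condition of \cite{KEY} is then, at its best, $\alpha_1>2k_1$ and $\alpha_2>2c_1$. We show that the exact condition is $\alpha_1,\alpha_2>0$ together with
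\[
4k_1c_1<\alpha_1\alpha_2\quad(n,m\ge2),\qquad\quad
4k_1c_1<\alpha_1\alpha_2+(\alpha_1\wedge\alpha_2)\big(\sqrt{k_3}-c_2\big)^2\quad(n=m=1).
\]
Thus the scalar class may tolerate an arbitrarily larger coupling $k_1c_1$ than any dimension-free criterion can allow. Finally, for all constants and every $\lambda\in\Lambda_{n,m}$, we obtain the optimal bound on the \emph{price sensitivity} of the assets to the fundamentals.

\smallskip
\emph{Preview.} Section \ref{sec:pre} contains the notation and the motivating model. In Section \ref{sec:main} we characterize the solvability range and derive the sensitivity bound. Section \ref{sec:exp} is devoted to closed forms and to the effect of the dimension.

\smallskip
\emph{Literature review.} Weakly coupled FBSDEs were solved by contraction by Pardoux and Tang \cite{PT} on a finite horizon, and by Yin \cite{Yin} and in \cite{KEY} on an infinite one. Bayraktar and Zhang \cite{BZ} treat McKean--Vlasov systems, and Chen and Zhang \cite{CZ} recently gave a spectral radius condition in discrete time. All these conditions are sufficient ones.

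The method of continuation, which we use for existence, is due to Hu and Peng \cite{HP}. Yong \cite{Yong} based it on general quadratic forms, called bridges. Infinite horizon versions were given by Peng and Shi \cite{PS}, Shi and Zhao \cite{SZ}, Wei and Yu \cite{WY}, and Hua and Luo \cite{HL}. These works impose a sign condition on the coupling, so they concern different classes of systems.

On a finite horizon, the ratio of the backward to the forward variation is the central object of Ma et al.\ \cite{MWZZ} and Hu et al.\ \cite{HRT}. Our function $\Psi$ below is a counterpart of their dominating ordinary differential equations. Without noise, the inequality $4k_1c_1<\alpha_1\alpha_2$ is a spectral gap condition of the type proved sharp by Miklav\v{c}i\v{c} \cite{Mik} and Romanov \cite{Rom}. In the proof of necessity, the idea of extracting a special function from an inequality by optimal control is that of Willems \cite{Wil} and Burkholder \cite{Bur}, and the smoothing is a variant of Krylov's shaking of the coefficients \cite{Kry}.

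\section{Saddlepoint Systems With Random Coefficients: Preliminaries And A Motivating Model}\label{sec:pre}

\subsection{Mathematical preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$, and let $\mathbb F=\{\mathcal F(t)\}$ be its augmented filtration. We write $|\cdot|$ both for the Euclidean norm and for the trace norm $(\operatorname{tr}ZZ^\top)^{1/2}$, and $\hat x\triangleq x/|x|$, with the convention $0/0=0$. For $\lambda\in\R$, let $\M$ be the space of progressively measurable processes with
\[
\|\xi\|_\lambda^2\triangleq E\int_0^\infty e^{\lambda t}|\xi(t)|^2dt<\infty .
\]
We abbreviate $\Theta=(X,Y,Z)$, and $C$ denotes constants that may change from line to line. A progressively measurable process is, up to a null set, a functional of $W$. Evaluating this functional on $W(h+\cdot)-W(h)$ gives a process on $[h,\infty)$ that is independent of $\mathcal F(h)$; we call it the \emph{copy started at $h$}.

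\subsection{A future expectations model}\label{sub:model}

The exchange rate model of Dornbusch \cite{Dor} and the consol rate model of Duffie et al.\ \cite{DMY} are among those gathered in \cite{KEY} under the form
\[
dX=b(t,X,Y)dt+\sigma(t,X,Y)dW,\qquad
Y(t)=E\Big[\int_t^\infty e^{-\int_t^s\rho(u)du}g\big(s,X(s),Y(s)\big)ds\,\Big|\,\mathcal F(t)\Big],
\]
with a bounded discount rate $\rho$. With $f=g-\rho y$, this model leads to a special case of
\begin{equation}\label{FB}
\begin{aligned}
dX(t)&=b\big(t,\Theta(t)\big)dt+\sigma\big(t,\Theta(t)\big)dW(t),\qquad X(0)=x,\\
dY(t)&=-f\big(t,\Theta(t)\big)dt+Z(t)dW(t),\qquad t\ge0,
\end{aligned}
\end{equation}
where $\Theta$ takes values in $\R^n\times\R^m\times\R^{m\times d}$.

To see why the dimension matters, consider the difference $(X,Y)$ of two solutions. In a plane, the noise can rotate a vector and increase its length without making that length fluctuate. The ratio $|Y|/|X|$ can therefore stay for ever at its most harmful value. On a line there are no rotations, and the noise moves the ratio unless the relative volatilities of $X$ and $Y$ match.

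\section{Exact Solvability Range And Price Sensitivity Of Infinite Horizon Random FBSDEs}\label{sec:main}

\subsection{Definitions and assumptions}

We fix $\mu_1,\mu_2\in\R$ and $k_1,\dots,k_5,c_1,c_2\ge0$. The next hypothesis is that of \cite{KEY} without the restriction on $\lambda$.

\begin{hypothesis}\label{hyp}
(H1) The random fields $b,\sigma,f$ are progressively measurable, and continuous in $(x,y,z)$.

(H2) For all arguments,
\begin{align*}
\langle b(t,x,y,z)-b(t,x',y,z),x-x'\rangle&\le\mu_1|x-x'|^2,\\
\langle f(t,x,y,z)-f(t,x,y',z),y-y'\rangle&\le\mu_2|y-y'|^2 .
\end{align*}

(H3) For some $k\ge0$ and some continuous increasing function $\psi$,
\begin{align*}
|b(t,x,y,z)-b(t,x,y',z')|&\le k_1|y-y'|+k_2|z-z'|,\\
|f(t,x,y,z)-f(t,x',y,z')|&\le c_1|x-x'|+c_2|z-z'|,\\
|b(t,x,0,0)|&\le|b(t,0,0,0)|+k(1+|x|),\\
|f(t,0,y,0)|&\le|f(t,0,0,0)|+\psi(|y|).
\end{align*}

(H4) With $N(x,y,z)\triangleq(k_3|x|^2+k_4|y|^2+k_5|z|^2)^{1/2}$,
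\[
|\sigma(t,x,y,z)-\sigma(t,x',y',z')|\le N(x-x',y-y',z-z').
\]

(H5) The process $(b,\sigma,f)(\cdot,0,0,0)$ belongs to $\M$.
\end{hypothesis}

\begin{definition}
A \emph{solution} of \eqref{FB} is a triplet $\Theta\in\M$, with $X$ and $Y$ continuous, that satisfies \eqref{FB} on every bounded interval. The \emph{solvability range} $\Lambda_{n,m}$ is the set of $\lambda$ such that every system satisfying Hypothesis \ref{hyp} has exactly one solution for each $x\in\R^n$. A system is \emph{linear} if its coefficients are affine in $(x,y,z)$ with a bounded linear part.
\end{definition}

In \cite{KEY} the backward equation is written with integrals over $[t,\infty)$. These need not converge when $\lambda\le0$, so we use the customary formulation on bounded intervals, as in \cite{HL}.

The dimensions enter only through the following function of $s,\zeta\ge0$:
\begin{equation}\label{delta}
\delta(s,\zeta)\triangleq
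\begin{cases}
|s-\zeta|,& n=m=1,\\
(s-\zeta)^+,& n=1,\ m\ge2,\\
(\zeta-s)^+,& n\ge2,\ m=1,\\
0,& n,m\ge2.
\end{cases}
\end{equation}
Given $r\ge0$, we call numbers $z,s\ge0$ \emph{admissible} if $s\le N(1,r,z)$, and we call $s$ \emph{maximal} in case of equality. Put
\[
A\triangleq\lambda+2\mu_1+2k_1r+2k_2z+s^2,\qquad
B\triangleq(\lambda-2\mu_2)r^2-2c_1r-2c_2rz+z^2,
\]
and, for functions $p,q$ of $r$,
\[
H[p,q]\triangleq pA-qB-rq'\,\delta(rs,z)^2 .
\]
Here $r,z,s$ stand for the sizes of the variations of $Y,Z,\sigma$ relative to the variation of $X$.

\begin{definition}\label{def:prof}
A \emph{profile} on a closed interval $I\subset[0,\infty)$ is a pair $(p,q)$ of positive, nondecreasing, continuous, piecewise $C^1$ functions, constant near $0$ if $0\in I$ and constant near $\infty$ if $I$ is unbounded, such that for some $\epsilon>0$
\begin{equation}\label{prof}
p'=r^2q',\qquad H[p,q]\le-\epsilon(1+r^2+z^2)
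\end{equation}
for all $r\in I$ and all admissible $(z,s)$. At a corner this is required of both one-sided derivatives. A profile on $[0,\infty)$ is called \emph{global}.
\end{definition}

With a profile we associate $v\triangleq p-r^2q$. Since $v'=-2rq$, this function is strictly decreasing, and for a global profile it has exactly one zero. In terms of $\chi\triangleq r^2q/p$ and $\gamma\triangleq rp'/p\ge0$, condition \eqref{prof} becomes a scalar first order problem, because
\begin{equation}\label{ode}
r\chi'=2\chi+\gamma(1-\chi),\qquad
\frac{H[p,q]}{p}=A-\frac{\chi B+\gamma\,\delta(rs,z)^2}{r^2}.
\end{equation}

For $r>0$ with $\nu\triangleq1-k_5r^2>0$, let $\bar s\triangleq\big((k_3+k_4r^2)/\nu\big)^{1/2}$, $\bar\zeta\triangleq(c_2+k_2r)/\nu$ and
\begin{equation}\label{Psi}
\Psi(r)\triangleq2\mu_1+2\mu_2+2k_1r+\frac{2c_1}{r}+\nu\Big(\bar s^2+\bar\zeta^2-\delta(\bar s,\bar\zeta)^2\Big).
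\end{equation}
Set $J\triangleq\{r>0:\ k_5r^2<1,\ \Psi(r)<0\}$ and $L\triangleq\inf J$. These objects do not depend on $\lambda$.

\begin{definition}\label{def:ends}
A \emph{left profile} is a profile on $[0,r_1]$ with $r_1\in J$ and $v(r_1)\ge0$. A \emph{right profile} is a profile on $[r_2,\infty)$ with $r_2\in J$ and $v(r_2)=0$. With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, we put
\[
\lambda_+\triangleq\sup\{\lambda:\text{a left profile exists}\},\qquad
\lambda_-\triangleq\inf\{\lambda:\text{a right profile exists}\}.
\]
\end{definition}

We shall prove that $\Lambda_{n,m}=(\lambda_-,\lambda_+)$.

\subsection{From profiles to solvability}

We need two lemmata. The first consists of Lemmata 3.5 and 3.6 of \cite{KEY}, which come from Pardoux \cite[Theorem 4.1]{Par} and Yin \cite[Lemma 3.2]{Yin}.

\begin{lemma}\label{lem:dec}
Assume Hypothesis \ref{hyp} and
\begin{equation}\label{dec}
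2\mu_2+c_2^2<\lambda<-2\mu_1-k_3 .
\end{equation}
For each $\bar X\in\M$, the equation $dY=-f(t,\bar X,Y,Z)dt+ZdW$ has a unique solution $(Y,Z)\in\M$. For each $(\bar Y,\bar Z)\in\M$, the equation $dX=b(t,X,\bar Y,\bar Z)dt+\sigma(t,X,\bar Y,\bar Z)dW$, $X(0)=x$, has a unique solution $X\in\M$.
\end{lemma}

\begin{lemma}\label{lem:der}
Let $p,q\in C^1(0,\infty)$ satisfy $p'=r^2q'$, and put
\begin{equation}\label{V}
V(x,y)\triangleq p(r)|x|^2-q(r)|y|^2,\qquad r=|y|/|x| .
\end{equation}
Let $x,y\ne0$, $S\in\R^{n\times d}$, $Z\in\R^{m\times d}$ and $\Sigma=\binom SZ$. Then $\nabla_xV=2px$, $\nabla_yV=-2qy$ and
\[
\tfrac12\operatorname{tr}\big(\Sigma^\top\nabla^2V\,\Sigma\big)=p|S|^2-q|Z|^2-rq'\,\big|r\hat x^\top S-\hat y^\top Z\big|^2 .
\]
For given $|S|$ and $|Z|$, the minimum of $|r\hat x^\top S-\hat y^\top Z|$ is $\delta(r|S|,|Z|)$.
\end{lemma}

\begin{proof}
In the gradient, the terms containing $\nabla r$ cancel because $p'|x|^2=q'|y|^2$. Differentiating again and using $(\nabla r)^\top\Sigma=(\hat y^\top Z-r\hat x^\top S)/|x|$ gives the second order formula. The row $\hat x^\top S$ can be any vector of length $|S|$ if $n=1$, and any vector of length at most $|S|$ if $n\ge2$. The same applies to $\hat y^\top Z$, which proves the last claim.
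\end{proof}

\begin{proposition}\label{prop:suff}
If a global profile exists, then \eqref{dec} holds and $\lambda\in\Lambda_{n,m}$. If $r_0$ is the zero of $v$, the solutions starting from $x$ and $x'$ satisfy $|Y_x(0)-Y_{x'}(0)|\le r_0|x-x'|$.
\end{proposition}

\begin{proof}
In \eqref{prof}, take first $r=z=0$, $s^2=k_3$, and then $s=0$, $z=c_2r$, $r\to\infty$. This gives \eqref{dec}.

We may assume that $p,q\in C^1$. Indeed, replace $q'$ by a continuous majorant that has compact support in $(0,\infty)$ and is close to $q'$ in $L^1$. Then $p$, $q$ and $r_0$ change arbitrarily little, and \eqref{prof} persists with $\epsilon/2$, since $|A|+|B|\le C(1+r^2+z^2)$. Near any nonzero point with $x=0$ or $y=0$, the function \eqref{V} is a quadratic form. Hence $V$ is $C^1$ everywhere and $C^2$ off the origin, with bounded second derivatives.

For $\tau\in[0,1]$ and $\xi\in\M$, let $(E_{\tau,\xi})$ be the system \eqref{FB} with generator $f(t,\tau X+\xi,Y,Z)$. Let $\Theta$ be the difference of a solution of $(E_{\tau,\xi})$ and a solution of $(E_{\tau,\xi'})$, with any initial states. Denote by $\Delta b,S,\Delta f$ the differences of the coefficients, and put $h=c_1|\xi-\xi'|$. Then $|S|\le N(\Theta)$ and
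\begin{align*}
\langle X,\Delta b\rangle&\le|X|\big(\mu_1|X|+k_1|Y|+k_2|Z|\big),\\
\langle Y,\Delta f\rangle&\le|Y|\big(\mu_2|Y|+c_1|X|+c_2|Z|+h\big).
\end{align*}
Choose $T_j\to\infty$ with $e^{\lambda T_j}E(|X(T_j)|^2+|Y(T_j)|^2)\to0$. It\^o's formula for $|X|^2$ and the Burkholder--Davis--Gundy inequality give $E\sup_{t\le T_j}|X|^2<\infty$. The same holds for $Y$, by It\^o's formula on $[t,T_j]$ for the convex function $(1+|Y|^2)^{1/2}$ and Doob's inequality.

Since $(S,Z)=0$ almost everywhere on $\{(X,Y)=0\}$, mollification shows that It\^o's formula applies to $e^{\lambda t}V(X,Y)$. Its local martingale part is a martingale by the preceding bounds. By Lemma \ref{lem:der}, the signs $p,q,q'\ge0$, and \eqref{prof} at $(r,z,s)=(|Y|,|Z|,|S|)/|X|$, its drift is at most
\[
e^{\lambda t}\big(-\epsilon|\Theta|^2+2q(\infty)|Y|h\big).
\]
At $X=0$ we use here the limit $r\to\infty$ of \eqref{prof}. Taking expectations at $T_j$ and letting $j\to\infty$, we get
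\begin{equation}\label{apriori}
\epsilon\|\Theta\|_\lambda^2\le V\big(X(0),Y(0)\big)+2q(\infty)\|Y\|_\lambda\|h\|_\lambda .
\end{equation}

As $V(0,y)\le0$, equal initial states give $\|\Theta\|_\lambda\le C_0\|\xi-\xi'\|_\lambda$, with $C_0$ independent of $\tau$. In particular solutions are unique. By Lemma \ref{lem:dec}, $(E_{0,\xi})$ is solvable for all $\xi$. Suppose that $(E_{\tau,\xi})$ is solvable for all $\xi$, and let $0<\eta\le1-\tau$ with $\eta C_0<1$. The map sending $\bar X$ to the forward component of the solution of $(E_{\tau,\xi+\eta\bar X})$ is a contraction of $\M$, and its fixed point solves $(E_{\tau+\eta,\xi})$. After finitely many steps we reach $(E_{1,0})$, which is \eqref{FB}.

Finally, \eqref{apriori} with $h=0$ gives $V(X(0),Y(0))\ge0$, that is, $|Y(0)|\le r_0|X(0)|$.
\end{proof}

\subsection{From solvability to profiles}\label{sub:nec}

In this subsection we assume only the following:
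\begin{equation}\tag{S}\label{S}
\text{every linear system satisfying Hypothesis \ref{hyp} is uniquely solvable for each } x.
\end{equation}
The system $(b,\sigma,f)=(\mu_1x,0,\mu_2y)$ shows that then $\lambda+2\mu_1<0$.

A \emph{trajectory} is a pair of It\^o processes
\[
dX=(\mu_1X+\beta)dt+SdW,\qquad dY=-(\mu_2Y+\phi)dt+ZdW,
\]
with $\Theta,\beta,S,\phi\in\M$. Its \emph{defect} $D$ is the Euclidean norm of the vector
\[
\Big(\big(|\beta|-k_1|Y|-k_2|Z|\big)^+,\ \big(|S|-N(\Theta)\big)^+,\ \big(|\phi|-c_1|X|-c_2|Z|\big)^+\Big).
\]
Note that $D$ is a Lipschitz function of $(\Theta,\beta,S,\phi)$, and that $|\beta|+|S|+|\phi|\le C(|\Theta|+D)$.

Every trajectory solves a linear system of the class. To see this, put
\[
\kappa_1=\frac{\beta}{|\beta|\vee(k_1|Y|+k_2|Z|)},\qquad
\kappa_2=\frac{S}{|S|\vee N(\Theta)},\qquad
\kappa_3=\frac{\phi}{|\phi|\vee(c_1|X|+c_2|Z|)},
\]
and
\begin{equation}\label{lin}
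\begin{aligned}
b(t,x,y,z)&=\mu_1x+\kappa_1\big(k_1\langle\hat Y,y\rangle+k_2\langle\hat Z,z\rangle\big)+b^0,\\
\sigma(t,x,y,z)&=\kappa_2\big(k_3\langle X,x\rangle+k_4\langle Y,y\rangle+k_5\langle Z,z\rangle\big)/N(\Theta)+\sigma^0,\\
f(t,x,y,z)&=\mu_2y+\kappa_3\big(c_1\langle\hat X,x\rangle+c_2\langle\hat Z,z\rangle\big)+f^0 ,
\end{aligned}
\end{equation}
where the \emph{source} $(b^0,\sigma^0,f^0)$ is chosen so that the trajectory is a solution. Then $|(b^0,\sigma^0,f^0)|=D$, and Hypothesis \ref{hyp} holds because $|\kappa_i|\le1$.

\begin{lemma}\label{lem:unif}
Under \eqref{S} there is $K$ such that $\|\Theta\|_\lambda^2\le K\big(|X(0)|^2+\|D\|_\lambda^2\big)$ for all trajectories.
\end{lemma}

\begin{proof}
Subtracting $X(0)(1-t)^+$ from $X$, we reduce to the case $X(0)=0$. Suppose that there are trajectories with $X_j(0)=0$ and $\|\Theta_j\|_\lambda>j\|D_j\|_\lambda$. Partition $\Omega$ into events $\Omega_j\in\mathcal F(1)$ of positive probability. Define a single linear part as follows: on $[0,1)$ it is $(\mu_1x,0,\mu_2y)$, and on $[1,\infty)\times\Omega_j$ it is the copy started at $1$ of the linear part of \eqref{lin} for the $j$-th trajectory.

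Take $x=0$. By \eqref{S}, the solution is an everywhere defined linear function of the source in $\M$. The linear part is bounded, so this map has a closed graph and is therefore bounded.

Now take as source the copy started at $1$ of the $j$-th source, multiplied by $\mathbf 1_{\Omega_j}$ and extended by zero to $[0,1)$. The solution equals $\mathbf 1_{\Omega_j}$ times the copy of $\Theta_j$ on $[1,\infty)$. On $[0,1]$ it is given by $X=0$ and $Y(t)=e^{\mu_2(1-t)}Y_j(0)P(\Omega_j|\mathcal F(t))$, with $Z$ obtained by martingale representation. Its squared norm is at least $e^\lambda P(\Omega_j)\|\Theta_j\|_\lambda^2$, while that of the source is $e^\lambda P(\Omega_j)\|D_j\|_\lambda^2$. This contradicts boundedness.
\end{proof}

\begin{lemma}\label{lem:bell}
Under \eqref{S} there are continuous functions $p,q:[0,\infty]\to\R$, smooth on $(0,\infty)$, that satisfy \eqref{prof} on $(0,\infty)$ with $\epsilon=\frac12$. Moreover $rq'\to0$ as $r\to0$, and $rp'\to0$ as $r\to\infty$.
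\end{lemma}

\begin{proof}
\emph{Step 1: a value function.} Let $G\triangleq|\Theta|^2-(K+1)D^2$. For $w\in\R^{n+m}$, let $U(w)$ be the supremum of the gain $E\int_0^\infty e^{\lambda t}G\,dt$ over all trajectories with $(X,Y)(0)=w$. By Lemma \ref{lem:unif} the gain is at most $K|w|^2-\|D\|_\lambda^2$, and the trajectory $w(1-t)^+$ shows that $U(w)\ge-C|w|^2$. Thus $U$ is finite. It is homogeneous of degree two and invariant under separate orthogonal transformations of $x$ and $y$.

A trajectory from $w$ with gain at least $U(w)-1$ has $\|\Theta\|_\lambda+\|D\|_\lambda\le C(1+|w|)$. Adding $(w'-w)(1-t)^+$ to it changes the gain by at most $C|w'-w|(1+|w|+|w'|)$. In particular $U$ is continuous. Moreover, every trajectory on $[0,h]$ starting from $w$ satisfies
\begin{equation}\label{dpp}
U(w)\ge E\Big[\int_0^he^{\lambda t}G\,dt+e^{\lambda h}U\big(X(h),Y(h)\big)\Big].
\end{equation}
Indeed, partition $\R^{n+m}$ into cubes of side $\eta\le1$ with centers $w_j$. When $(X,Y)(h)$ lies in the $j$-th cube, continue with the copy started at $h$ of an $\eta$-optimal trajectory from $w_j$, plus the correction $((X,Y)(h)-w_j)(1+h-t)^+$. By the preceding bounds this is a trajectory, and its gain is within $O(\eta)$ of the right side of \eqref{dpp}.

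\emph{Step 2: smoothing.} Let $\Xi$ be an auxiliary random $(n+m)\times(n+m)$ matrix whose density is smooth, depends only on $|\Xi|$, and vanishes for $|\Xi|>\eta$. Let $V(w)$ be the mean of $U((I+\Xi)w)$. The vector $\Xi w$ has the law of $|w|\Xi e_1$, and $\Xi e_1$ has a smooth radial density $\varrho$ with compact support. Hence
\[
V(w)=|w|^{-(n+m)}\int U(w')\,\varrho\Big(\frac{w'-w}{|w|}\Big)dw'
\]
is smooth off the origin, is homogeneous of degree two, and depends only on $|x|$ and $|y|$.

The function $\tilde V(a,a')=V(ae_1,a'e_1)$ is even in each variable. Therefore $p=\partial_a\tilde V/(2a)$ and $q=-\partial_{a'}\tilde V/(2a')$ are smooth off the origin and homogeneous of degree zero. They are thus smooth functions of $r=a'/a$ on $[0,\infty)$, and of $1/r$ near $r=\infty$, which gives the two limits. Euler's identity gives \eqref{V}, and the equality of mixed derivatives gives $p'=r^2q'$.

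\emph{Step 3: the inequality.} Fix $r>0$, admissible $(z,s)$, and $w=(x,y)$ with $|x|=1$, $|y|=r$. Choose $S,Z$ with $|S|=s$, $|Z|=z$ that attain the minimum in Lemma \ref{lem:der}. Put $\beta=(k_1r+k_2z)\hat x$, $\phi=(c_1+c_2z)\hat y$ and
\[
w(t)=w+t\,(\mu_1x+\beta,\,-\mu_2y-\phi)+\Sigma W(t),\qquad 0\le t\le h .
\]
This trajectory has zero defect at $t=0$. At $t=0$, the data $(\Theta,\beta,S,\phi)$ of the trajectory $(I+\Xi)w(\cdot)$ differ from those of $w(\cdot)$ by at most $C\eta(1+r^2+z^2)^{1/2}$. So, for a small $\eta$ independent of $(r,z,s)$, the trajectory $(I+\Xi)w(\cdot)$ has $G(0)\ge\frac12(1+r^2+z^2)$. Apply \eqref{dpp} to it and average over $\Xi$:
\[
V(w)\ge\tfrac h2(1+r^2+z^2)+e^{\lambda h}EV\big(w(h)\big)+o(h).
\]
By Taylor's formula, the quadratic growth of $V$ and Lemma \ref{lem:der}, we have $e^{\lambda h}EV(w(h))=V(w)+hH[p,q]+o(h)$. Letting $h\to0$ completes the proof.
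\end{proof}

The functions just obtained need not be positive, monotone, or constant near the ends. To correct this we consider \emph{constants} $p,q$. For maximal $s$ we then have $pA-qB=F(1,r,z)$, where $F$ is the quadratic form on $\R^3$ with matrix
\begin{equation}\label{mat}
M_\lambda(p,q)\triangleq\begin{pmatrix}
p(\lambda+2\mu_1+k_3)&pk_1+qc_1&pk_2\\
pk_1+qc_1&pk_4-q(\lambda-2\mu_2)&qc_2\\
pk_2&qc_2&pk_5-q
\end{pmatrix}.
\end{equation}
We say that $(p,q)$ \emph{works at} $r\in[0,\infty]$ if $p,q\ge0$ and $F(x,y,z)\le-\frac12(x^2+y^2+z^2)$ for all $x,y,z\ge0$ with $(x,y)\ne0$ and $y/x=r$.

\begin{lemma}\label{lem:side}
If a constant pair works at $r$, then it works on all of $[0,r]$ or on all of $[r,\infty]$.
\end{lemma}

\begin{proof}
The off-diagonal entries of \eqref{mat} are nonnegative, and geometric means are concave. So on the nonnegative octant, $F+\frac12(x^2+y^2+z^2)$ is a concave function of $(x^2,y^2,z^2)$. If it were positive at a point with $y/x<r$ and at a point with $y/x>r$, it would be positive at a convex combination, in the squared variables, with $y/x=r$.
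\end{proof}

\begin{proposition}\label{prop:nec}
Under \eqref{S} a global profile exists.
\end{proposition}

\begin{proof}
Take $p,q$ from Lemma \ref{lem:bell}. Let $\mathcal L$ be the set of $r\in[0,\infty]$ such that the constant pair $(p(r),q(r))$ works on $[0,r]$. Define $\mathcal R$ in the same way with $[r,\infty]$. Both sets are closed.

Let $r\to0$ in \eqref{prof}; the term containing $q'$ disappears. Taking $z=s=0$ gives $p(0)>0$, since $\lambda+2\mu_1<0$. Taking $s=0$ and $z\to\infty$ gives $q(0)>0$. Hence $0\in\mathcal L$, and we may put $r_1=\max\mathcal L$. The pair $(p(r_1),q(r_1))$ works at $0$, which forces both of its entries to be positive. If $r_1=\infty$, this pair is a constant global profile.

Otherwise, let $r_2=\inf\{r>r_1:q'(r)\le0\}\in[r_1,\infty]$. On $[r_1,r_2]$ both $p$ and $q$ are nondecreasing, hence positive. We claim that $r_2\in\mathcal R$.

If $r_2<\infty$, then $r_2$ is the limit of a (possibly constant) sequence of points $r>r_1$ with $q'(r)\le0$ and $p(r),q(r)>0$. At such a point $pA-qB\le H[p,q]$, so $(p(r),q(r))$ works at $r$. Since $r\notin\mathcal L$, Lemma \ref{lem:side} gives $r\in\mathcal R$, and the claim follows by closedness. If $r_2=\infty$, put $z=r\zeta$ in \eqref{prof}, divide by $r^2$ and let $r\to\infty$. The term containing $q'$ is $O(r|p'|)$ and tends to zero, so $\infty\in\mathcal R$.

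Now keep $(p,q)$ on $[r_1,r_2]$ and extend it by constants on both sides. The new pair satisfies \eqref{prof} with $\epsilon=\frac12$. If $r_1<r_2$ and one of these points is $0$ or $\infty$, we first move it slightly inwards. By continuity of $F$ on the unit sphere, \eqref{prof} then holds with $\epsilon=\frac14$. The result is a global profile.
\end{proof}

\subsection{The solvability range and the sensitivity of prices}

It remains to separate the two endpoints. The next lemma explains the function $\Psi$.

\begin{lemma}\label{lem:cone}
(i) If $r>0$ and $k_5r^2<1$, then $\Psi(r)$ is the maximum of $A-B/r^2$ over the admissible $(z,s)$ with $\delta(rs,z)=0$. It is attained with $s$ maximal.

(ii) The set $J$ is an open interval, possibly empty.

(iii) For each $\lambda$ and each compact $J'\subset J$ there are $\epsilon,\gamma_0>0$ such that
\begin{equation}\label{strip}
A-\frac{\chi B+\gamma\,\delta(rs,z)^2}{r^2}\le-\epsilon(1+z^2)\qquad\text{for all admissible }(z,s),
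\end{equation}
whenever $r\in J'$, $|\chi-1|\le\epsilon$ and $\gamma\ge\gamma_0$.
\end{lemma}

\begin{proof}
(i) With $z=r\zeta$ we have
\begin{equation}\label{AB}
A-B/r^2=2\mu_1+2\mu_2+2k_1r+2c_1/r+\Phi,\qquad \Phi\triangleq2(c_2+k_2r)\zeta+s^2-\zeta^2 .
\end{equation}
Admissibility means $s^2-\zeta^2\le\nu(\bar s^2-\zeta^2)$. Therefore
\begin{equation}\label{Phi}
\Phi\le\nu\big(\bar s^2+\bar\zeta^2-(\zeta-\bar\zeta)^2\big),
\end{equation}
with equality for maximal $s$. If $\delta(\bar s,\bar\zeta)=0$, take $\zeta=\bar\zeta$ and $s$ maximal. Then $s-\zeta$ has the sign of $\bar s-\bar\zeta$, so $\delta(s,\zeta)=0$ and the claim follows.

If $\delta(\bar s,\bar\zeta)>0$, we must show that the constrained maximum of $\Phi$ is $2\nu\bar s\bar\zeta$, which is its value at $s=\zeta=\bar s$. There are two cases. If $m=1$ and $\bar\zeta>\bar s$, the constraint $\zeta\le s$ forces $\zeta\le\bar s$, and \eqref{Phi} gives the bound. If $n=1$ and $\bar s>\bar\zeta$, the constraint $s\le\zeta$ gives $\Phi\le2\nu\bar\zeta\zeta$. This suffices for $\zeta\le\bar s$, while \eqref{Phi} suffices for $\zeta\ge\bar s$.

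(ii) The last term of \eqref{Psi} equals
\[
\inf_{t\in T}\Big\{t(k_3+k_4r^2)+t^{-1}\frac{(c_2+k_2r)^2}{1-k_5r^2}\Big\},
\]
where $T=(0,\infty)$, $(0,1]$, $[1,\infty)$, $\{1\}$ in the four cases of \eqref{delta}. The expression in braces is a series of monomials $t^{\pm1}r^j$ with nonnegative coefficients, so it is jointly convex in $(\log t,\log r)$. Hence $\Psi$ is convex in $\log r$.

(iii) Since $\nu$ is bounded below on $J'$, \eqref{Phi} gives \eqref{strip} for $\chi=1$ and large $z$. On the remaining compact set of $(r,z,s)$, the continuous function $A-B/r^2$ is negative wherever $\delta(rs,z)=0$. So a large $\gamma_0$ settles the case $\chi=1$. As $|B|\le C(1+z^2)$, nearby values of $\chi$ are covered after decreasing $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n,m,d\ge1$ and all values of the constants in Hypothesis \ref{hyp}, the following are equivalent.
\begin{enumerate}
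\item[(a)] Every system \eqref{FB} satisfying Hypothesis \ref{hyp} has a unique solution in $\M$ for each $x$.
\item[(b)] Every linear system satisfying Hypothesis \ref{hyp} has a unique solution in $\M$ for each $x$.
\item[(c)] A global profile exists.
\item[(d)] $\lambda_-<\lambda<\lambda_+$.
\end{enumerate}
Thus $\Lambda_{n,m}=(\lambda_-,\lambda_+)$, and this range depends on the dimensions only through $n\wedge2$ and $m\wedge2$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:suff} and \ref{prop:nec} show that (a), (b) and (c) are equivalent.

The rate enters $H[p,q]$ only through the term $\lambda v$, and $|v|\le C(1+r^2)$. We have $v\ge0$ for a left profile and $v\le0$ for a right one. Hence left profiles exist exactly for $\lambda<\lambda_+$, and right profiles exactly for $\lambda>\lambda_-$. So (d) says that both exist.

(c)$\Rightarrow$(d). Let $r_0$ be the zero of $v$, so that $\chi(r_0)=1$. By \eqref{ode} and \eqref{prof}, $A-B/r_0^2\le-\epsilon(1+z^2)$ whenever $\delta(r_0s,z)=0$. If $k_5r_0^2\ge1$, then $s=\zeta$ is admissible for every $\zeta=z/r_0$, and \eqref{AB} stays bounded below as $\zeta\to\infty$, which is impossible. Hence $k_5r_0^2<1$, and Lemma \ref{lem:cone}(i) gives $r_0\in J$. The restrictions to $[0,r_0]$ and $[r_0,\infty)$ are a left and a right profile.

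(d)$\Rightarrow$(c). Take a left profile on $[0,r_1]$ and a right profile on $[r_2,\infty)$, and write $\chi_2$ for the function $\chi$ of the latter. Decreasing $r_1$ inside the open interval $J$, we may assume that $r_1<r_2$ and $\chi_0\triangleq\chi(r_1)<1$. Fix $r_3\in J$ with $r_3>r_2$. Then $\chi_2(r_2)=1<\chi_2(r_3)$.

For $\Gamma>2$, continue the left profile by $p(r)=p(r_1)(r/r_1)^\Gamma$ and $q'=p'/r^2$. Then $\gamma=\Gamma$, and \eqref{ode} gives
\[
\chi(r)=\chi_\Gamma-(\chi_\Gamma-\chi_0)(r/r_1)^{2-\Gamma},\qquad \chi_\Gamma\triangleq\frac{\Gamma}{\Gamma-2}.
\]
So $\chi$ increases, stays below $\chi_\Gamma$, and equals $1$ at a point $r_\Gamma$ that tends to $r_1$ as $\Gamma\to\infty$.

We check that the continuation is a profile on $[0,r_3]$ when $\Gamma$ is large. On $[r_\Gamma,r_3]$ this follows from Lemma \ref{lem:cone}(iii) with $J'=[r_1,r_3]$. At $r=r_1$, inequality \eqref{strip} holds, for some fixed $\epsilon$ and $\gamma$, both with $\chi=\chi_0$ (by the left profile) and with $\chi=1$ (by the lemma). Being affine in $\chi$, it holds for all $\chi\in[\chi_0,1]$. With $\epsilon/2$ it persists for $r$ in a fixed neighborhood of $r_1$, and it only improves when $\gamma$ increases. This covers $[r_1,r_\Gamma]$.

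For large $\Gamma$ we also have $\chi(r_2)>1=\chi_2(r_2)$ and $\chi(r_3)<\chi_\Gamma<\chi_2(r_3)$. Hence $\chi=\chi_2$ at some point of $(r_2,r_3)$. There the two pairs are proportional, and we switch to the corresponding multiple of the right profile. This gives a global profile, whose function $v$ vanishes at $r_\Gamma$.
\end{proof}

The same construction yields the best possible bound on the reaction of the assets to the fundamentals.

\begin{theorem}\label{thm:sens}
Let $\lambda\in\Lambda_{n,m}$ and assume Hypothesis \ref{hyp}. Then
\[
|Y_x(0)-Y_{x'}(0)|\le L|x-x'|,\qquad x,x'\in\R^n,
\]
where $L=\inf J$ is determined by \eqref{Psi}. Equality holds for some linear system of the class and some $x\ne x'$.
\end{theorem}

\begin{proof}
In the preceding proof $r_1$, and hence $r_\Gamma$, can be taken arbitrarily close to $L$. The bound follows from Proposition \ref{prop:suff}.

For the equality we may assume $L>0$, so that $\Psi(L)=0$. Let $(z,s)=(L\zeta,s)$ be the maximizer in Lemma \ref{lem:cone}(i) at $r=L$. There $B=L^2A$ and $\delta(s,\zeta)=0$, so any left profile has $H[p,q]=v(L)A$. Since $v(L)>0$, we obtain
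\begin{equation}\label{Aneg}
A=\lambda+2\mu_1+2k_1L+2k_2z+s^2<0 .
\end{equation}
Put $a=s\wedge\zeta$, and let $\perp$ denote rotation by a right angle in the first two coordinates. Starting from $X(0)=e_1$ and $Y(0)=Le_1$, solve
\begin{align*}
dX&=(\mu_1+k_1L+k_2z)X\,dt+\big(aX+\sqrt{s^2-a^2}\,X^\perp\big)dW_1,\\
dY&=-(\mu_2+c_1/L+c_2\zeta)Y\,dt+\big(aY+\sqrt{\zeta^2-a^2}\,Y^\perp\big)dW_1 .
\end{align*}
Because $\delta(s,\zeta)=0$, no rotation occurs in a scalar component. Both $|X|^2$ and $|Y|^2$ solve $d\xi=\xi\,[(A-\lambda)dt+2a\,dW_1]$. Hence $|Y|=L|X|$, the pair lies in $\M$ by \eqref{Aneg}, and its defect is zero. It therefore solves a system \eqref{lin} with zero source, whose solution from $x'=0$ is zero.
\end{proof}

\section{Explicit Ranges And The Effect Of The Dimension}\label{sec:exp}

\subsection{The reach of quadratic forms}

Constant profiles correspond to quadratic functions \eqref{V}. The rates they cover form the set
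\[
\Lambda^{\rm q}\triangleq\{\lambda:\ M_\lambda(1,\theta)\text{ is negative definite for some }\theta>0\}.
\]
Indeed, a matrix with nonnegative off-diagonal entries is negative definite as soon as its form is negative at all nonzero points of the nonnegative octant.

\begin{corollary}\label{cor:quad}
(i) We always have $\Lambda^{\rm q}\subset\Lambda_{n,m}$, with equality if $n,m\ge2$.

(ii) Let $\theta>0$, and let $M_\lambda(1,\theta)$ be negative semidefinite with kernel spanned by $(1,r_*,z_*)$, where $r_*>0$, $z_*\ge0$ and $B=0$ at $(r_*,z_*)$. Let $s_*$ be maximal. Then $\lambda\notin\Lambda^{\rm q}$, and $\lambda\in\Lambda_{n,m}$ if and only if $\delta(r_*s_*,z_*)>0$.
\end{corollary}

\begin{proof}
(i) The inclusion follows from Theorem \ref{thm:main}. If $n,m\ge2$ and $\lambda\in\Lambda_{n,m}$, scale a global profile so that $\epsilon=\frac12$. Since $\delta=0$, the pair $(p(r),q(r))$ works at $r$ for every $r\in[0,\infty]$. Define $\mathcal L\ni0$ and $\mathcal R\ni\infty$ as in Proposition \ref{prop:nec}. By Lemma \ref{lem:side} these closed sets cover $[0,\infty]$, so they meet. A common point gives a constant global profile.

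(ii) At $(r_*,z_*,s_*)$ we have $A=B=0$, so $H[p,q]=-r_*q'(r_*)\,\delta(r_*s_*,z_*)^2$ there for any pair. This excludes constant profiles, and it excludes all profiles if $\delta(r_*s_*,z_*)=0$.

If $\delta(r_*s_*,z_*)>0$, take smooth nondecreasing $\tilde p,\tilde q\ge0$, constant near $0$ and $\infty$, with $\tilde p'=r^2\tilde q'$ and $\tilde q'(r_*)>0$. Then $H[\tilde p,\tilde q]$ is below a negative constant in a neighborhood of $(r_*,z_*,s_*)$, and is at most $C(1+r^2+z^2)$ everywhere. On the other hand, $H[1,\theta]\le0$ everywhere, and $H[1,\theta]\le-\epsilon(1+r^2+z^2)$ outside that neighborhood. So $(1+\eta\tilde p,\theta+\eta\tilde q)$ is a global profile for small $\eta>0$.
\end{proof}

\begin{remark}
The range of \cite[Theorem 3.7]{KEY}, which contains that of Yin \cite{Yin}, lies in $\Lambda^{\rm q}$. In the notation of their condition (H5), Young's inequality with the weights $\epsilon_i,\rho_i$ shows that $M_\lambda(1,\theta)$ is negative definite for
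\[
\theta=\frac{\rho_1}{c_1}\Big[(k_1\epsilon_1^{-1}+k_4)\vee(k_2\epsilon_2^{-1}+k_5)\Big],
\]
or for large $\theta$ if $c_1=0$.
\end{remark}

\subsection{Closed forms in every dimension}

Each endpoint can be computed when two of the constants vanish.

\begin{theorem}\label{thm:ends}
Let $n,m\ge1$, $c_1>0$ and $J\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $k_2=k_5=0$, then $\lambda_+=-\big(2\mu_1+k_3+2k_1L+k_4L^2\big)$.
\item[(ii)] If $k_4=k_5=0$, then $\lambda_-=2\mu_2+2k_1L+(c_2+k_2L)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $c_1>0$, we have $L>0$ and $\Psi(L)=0$.

(i) If a left profile exists, the argument for \eqref{Aneg} gives $\lambda+2\mu_1+k_3+2k_1L+k_4L^2<0$. Conversely, under this inequality $A$ is below a negative constant on $[0,r_1]$ for some $r_1\in J$ close to $L$. There $-B\le C-z^2/2$, so $p=1$ and a small constant $q>0$ form a left profile.

(ii) For $\ell>0$ put $c=c_2+k_2\ell$ and $\omega(\ell)=2\mu_2+2k_1\ell+c^2$. For $r>\ell$ put
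\[
u=r-\ell,\qquad p_\ell=\ell u,\qquad q_\ell=u/r .
\]
Then $p_\ell'=r^2q_\ell'$ and $v_\ell=-u^2$; the function \eqref{V} is here $-(|y|-\ell|x|)^2$. With $z=r\zeta$, expanding gives
\begin{align*}
H[p_\ell,q_\ell]={}&\big(\omega(\ell)-\lambda\big)u^2+\ell u\Big(2\mu_1+2\mu_2+2k_1\ell+\frac{2c_1}\ell+s^2+c^2\Big)\\
&-r\big[u(\zeta-c)^2+\ell\,\delta(s,\zeta)^2\big].
\end{align*}
The minimum over $\zeta\ge0$ of the square bracket is $\ell u\,\delta(s,c)^2/r$. The function $s^2-\delta(s,c)^2$ is nondecreasing in $s\in[0,\sqrt{k_3}]$. Consequently
\begin{equation}\label{key}
\max_{z,s}H[p_\ell,q_\ell]=\big(\omega(\ell)-\lambda\big)u^2+\ell u\,\Psi(\ell).
\end{equation}

Suppose that $(p,q)$ is a right profile on $[r_2,\infty)$; note that $r_2>L$. The function $-v/(r-L)^2$ vanishes at $r_2$, and for large $r$ it equals $q(\infty)(1+2L/r+O(r^{-2}))$. So it attains a maximum $\kappa>0$ at some $r_*\in(r_2,\infty)$. Thus $v\ge\kappa v_L$, with equality at $r_*$. Comparing first derivatives and right second derivatives, and using $v'=-2rq$, we find at $r_*$ that $(p,q)=\kappa(p_L,q_L)$ and $q'\le\kappa q_L'$. Hence $\kappa H[p_L,q_L]\le H[p,q]<0$ at $r_*$, and \eqref{key} gives $\lambda>\omega(L)$.

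Conversely, let $\lambda>\omega(L)$, and choose $\ell\in J$ with $\lambda>\omega(\ell)$. For small $\eta\in(0,\ell)$, let $r_2=\ell+\eta\in J$. Take $(p,q)=(p_\ell+\eta^2,q_\ell)$ on $[r_2,R]$, and keep it constant on $[R,\infty)$. Then $v(r_2)=0$. Write $\bar A=|\lambda+2\mu_1|+k_3+2k_1r+2k_2z\ge|A|$.

On $[r_2,R]$ we have $\eta^2\le(\eta/\ell)p_\ell$, so that
\[
H[p,q]\le H[p_\ell,q_\ell]+(\eta/\ell)\,p_\ell\,\bar A .
\]
The right side is $H[p_\ell,q_\ell]$ computed with $\mu_1,k_1,k_2$ increased by $O(\eta)$. By \eqref{key} it is negative for a small $\eta$ independent of $R$. Since also $H[p,q]\le C(1+z)-qz^2$, inequality \eqref{prof} holds on $[r_2,R]$.

On $[R,\infty)$ we have $p\le\ell r$ and $q=1-\ell/R$, whence
\[
r^{-2}H[p,q]\le\frac{\ell\bar A}{r}-\frac{qB}{r^2}\le\omega(\ell)-\lambda-(\zeta-c)^2+\frac{C(1+\zeta^2)}R .
\]
For large $R$ this is at most $-\epsilon(1+\zeta^2)$. So $(p,q)$ is a right profile.
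\end{proof}

\begin{corollary}\label{cor:closed}
Let $k_2=k_4=k_5=0$, so that the coefficients have the form $b(t,x,y)$, $\sigma(t,x)$, $f(t,x,y,z)$. Put $\alpha_1=-\lambda-2\mu_1-k_3$ and $\alpha_2=\lambda-2\mu_2-c_2^2$. For all $n,m\ge1$, we have $\lambda\in\Lambda_{n,m}$ if and only if
\[
\alpha_1>0,\qquad\alpha_2>0,\qquad
4k_1c_1<\alpha_1\alpha_2+(\alpha_1\wedge\alpha_2)\,\delta\big(\sqrt{k_3},c_2\big)^2 .
\]
\end{corollary}

\begin{proof}
The conditions $\alpha_1,\alpha_2>0$ are \eqref{dec}, which is necessary by Theorem \ref{thm:main} and Proposition \ref{prop:suff}. If $k_1c_1=0$ the system is triangular, and they are sufficient by Lemma \ref{lem:dec}.

Let now $k_1c_1>0$ and $a\triangleq\alpha_1\wedge\alpha_2>0$. Put $\bar a=\alpha_1+\alpha_2+\delta(\sqrt{k_3},c_2)^2$. With $t=2k_1r$ we have $t\Psi(r)=t^2-\bar at+4k_1c_1$. By Theorems \ref{thm:main} and \ref{thm:ends}, $\lambda\in\Lambda_{n,m}$ exactly when this polynomial has two distinct real roots and the smaller one, $2k_1L$, is less than $a$. Since $a\le\bar a/2$, this means that the polynomial is negative at $a$, that is, $4k_1c_1<a(\bar a-a)$.
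\end{proof}

\begin{example}
In the model of Subsection \ref{sub:model} we have $k_2=k_5=c_2=0$. If there is a single fundamental, then
\[
\Psi(r)=2\big(\mu_1+\mu_2+k_1r+c_1/r\big),
\]
so the sensitivity bound $L$ does not depend on the volatility constants $k_3,k_4$.

Take $\mu_1=-3$, $\mu_2=-1$, $k_1=c_1=1$, $k_3=6$ and $k_4=0$. Then $\alpha_1\alpha_2=-\lambda(\lambda+2)\le1<4k_1c_1$. By Corollary \ref{cor:closed}, $\Lambda_{n,m}$ is empty for $n\ge2$. Hence $\Lambda^{\rm q}$ and the range of \cite{KEY} are empty too. For $n=1$ and any number of assets, however,
\[
L=2-\sqrt3,\qquad\Lambda_{1,m}=\big(2-2\sqrt3,\ 2\sqrt3-4\big)\approx(-1.46,\,-0.54).
\]
\end{example}

\section{Conclusion}

For the class of infinite horizon random FBSDEs studied in \cite{KEY}, we have replaced the sufficient condition on the rate $\lambda$ by a necessary and sufficient one, and we have found the optimal sensitivity constant. Quadratic forms give the exact range when $n,m\ge2$. When one component is scalar, the range can be strictly larger, and it can be nonempty when quadratic forms give nothing.

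The range is given by algebraic inequalities if $n,m\ge2$ or if $k_2=k_4=k_5=0$. In general the endpoints are characterized by the one-dimensional problems of Definition \ref{def:ends}, and we do not know whether they always admit a closed form.

\begin{thebibliography}{99}
\bibitem{BZ} E. Bayraktar and X. Zhang, Solvability of infinite horizon McKean--Vlasov FBSDEs in mean field control problems and games, arXiv:2102.09619.
\bibitem{Bur} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{CZ} R. Chen and Q. Zhang, Fully coupled nonlinear forward-backward stochastic difference equations: spectral contraction and infinite-horizon maximum principle, arXiv:2609.11354.
\bibitem{Dor} R. Dornbusch, Expectations and exchange rate dynamics, \emph{J. Polit. Econ.} 84 (1976), 1161--1176.
\bibitem{DMY} D. Duffie, J. Ma and J. Yong, Black's consol rate conjecture, \emph{Ann. Appl. Probab.} 5 (1995), 356--382.
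\bibitem{HRT} K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional forward-backward SDEs, arXiv:2201.05016.
\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.
\bibitem{HL} T. Hua and P. Luo, Infinite horizon McKean--Vlasov FBSDEs and applications to mean field control problems, arXiv:2403.14396.
\bibitem{KEY} X.-I. Kartala, N. Englezos and A. N. Yannacopoulos, How do future expectations affect the financial sector? Expectations modeling, infinite horizon (controlled) random FBSDEs and stochastic viscosity solutions, arXiv preprint, September 2016.
\bibitem{Kry} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.
\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs---a unified approach, \emph{Ann. Appl. Probab.} 25 (2015), 2168--2214.
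\bibitem{Mik} M. Miklav\v{c}i\v{c}, A sharp condition for existence of an inertial manifold, \emph{J. Dynam. Differential Equations} 3 (1991), 437--456.
\bibitem{Par} \'E. Pardoux, BSDEs, weak convergence and homogenization of semilinear PDEs, in \emph{Nonlinear Analysis, Differential Equations and Control}, Kluwer, 1999, 503--549.
\bibitem{PT} \'E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114 (1999), 123--150.
\bibitem{PS} S. Peng and Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.} 85 (2000), 75--92.
\bibitem{Rom} A. V. Romanov, Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations, \emph{Russian Acad. Sci. Izv. Math.} 43 (1994), 31--47.
\bibitem{SZ} Y. Shi and H. Zhao, Forward-backward stochastic differential equations on infinite horizon and quasilinear elliptic PDEs, \emph{J. Math. Anal. Appl.} 485 (2020), 123791.
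\bibitem{WY} Q. Wei and Z. Yu, Infinite horizon forward-backward SDEs and open-loop optimal controls for stochastic linear-quadratic problems with random coefficients, \emph{SIAM J. Control Optim.} 59 (2021), 2594--2623.
\bibitem{Wil} J. C. Willems, Dissipative dynamical systems, Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972), 321--351.
\bibitem{Yin} J. Yin, On solutions of a class of infinite horizon FBSDEs, \emph{Statist. Probab. Lett.} 78 (2008), 2412--2419.
\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107 (1997), 537--572.
\end{thebibliography}

\end{document}
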